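# Stability of unitary operations that preserve generalized coherent states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unitary operations that take a uniformly random generalized coherent state to within root-mean-square distance $\epsilon$ of the set of such states. For product states of $n$ qubits, and for fermionic Gaussian states of $n$ modes and fixed parity, we prove that such an operation is within $O(\epsilon)$ of one that preserves the set exactly. The distance is the normalized Hilbert–Schmidt distance, and the constant is independent of $n$. The same holds for any number of subsystems of dimension at most $d$, with a constant depending only on $d$, and for Slater determinants, with a constant depending only on the filling fraction. These bounds follow from a sufficient condition formulated for any semisimple Lie algebra. Examples show that no single constant serves all representations, and that the conclusion can fail on individual inputs. For the systems above, we obtain an ancilla-free test of the operation whose query complexity does not otherwise depend on the system size.

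## I. Introduction

A recurring question in quantum computing is which operations fail to generate a resource, such as entanglement or non-Gaussianity. For many resources, the pure states that lack it are the generalized coherent states (GCSs) of a Lie algebra. Somma gave a method to synthesize circuits for GCSs [1], building on the classical simulation of circuits whose gates belong to the associated Lie group [2]. He also considered gates outside the group, under the promise that the state remains a GCS after each of them.

That promise concerns one input, and it suggests the following question. Suppose a gate keeps *most* GCSs *approximately* coherent. Must it be close to a gate that preserves them exactly? In a fixed dimension, compactness gives a qualitative answer. The issue is whether a fixed small error still forces this conclusion as the system grows.

The exact case is understood. A unitary that preserves product states is a product of local unitaries and a permutation of subsystems (see [3]), and the automorphism groups of all GCS manifolds are known [4]. Stability versions of Wigner's theorem, such as [5], address a different problem, since they concern approximate isometries of the whole state space.

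Two lines of quantitative work are closer. The entangling power of Refs. [6,7] averages the purity lost by product inputs. However, a state at distance $\epsilon$ from an $n$-qubit product state can have a total purity loss of order $n\epsilon^2$, so passing through purities introduces the system size. Harrow and Montanaro [8] proved a size-independent test for product unitaries. It uses the Choi state, so the input is maximally entangled with a reference, and it requires a known pairing of inputs with outputs. Choi states are also used to test Gaussian unitaries in Ref. [9]. We know of no earlier size-independent bound that assumes only the behavior on coherent inputs.

Here we prove such a bound for qubits and for fermionic Gaussian states of fixed parity. It also holds for subsystems of bounded dimension and for Slater determinants whose filling fraction is bounded away from zero and one. In particular, an $n$-qubit unitary at normalized Hilbert–Schmidt distance $\eta$ from all products of one-qubit gates and a permutation takes a random product state to a root-mean-square distance $\Omega(\eta)$ from the product states.

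The main idea is to apply a local estimate to a whole group. We first show that an approximate symmetry cannot lie at an intermediate distance from the connected symmetry group. If $T$ is any approximate symmetry, so is $TgT^\dagger$ for every $g$ in that group. These operations form a connected set containing the identity, so all of them stay close to the group. The local estimate uses the small-set argument of Kahn, Kalai, and Linial [10]. The last step uses the averaging method of Grove, Karcher, and Ruh [11] and Kazhdan [12].

Section II fixes notation and Sec. III states the results. Section IV proves the general criterion and describes its limits. Section V gives applications. The appendices verify the criterion for each system.

## II. Generalized coherent states

Let $\mathfrak h$ be a semisimple Lie algebra of observables acting irreducibly on a Hilbert space $\mathcal H$ of finite dimension $D$. Let $G$ be the compact connected group it generates and $|\mathrm{hw}\rangle$ a highest-weight state. The set of GCSs, including phases, is

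$$X=\{e^{i\theta}g|\mathrm{hw}\rangle:\ g\in G,\ \theta\in\mathbb R\}.$$

We write $\mathbb E$ for the invariant average over $\phi\in X$, and define

$$\tau(A)=\mathrm{Tr}(A)/D,\qquad \|A\|_p=\tau(|A|^p)^{1/p}.$$

Schur's lemma gives

$$\mathbb E\,|\langle\phi|A|\phi\rangle|^2\le \mathbb E\,\|A\phi\|^2=\|A\|_2^2. \tag{1}$$

The vectors $\phi\otimes\phi$ span an irreducible subspace of $\mathcal H\otimes\mathcal H$. If $\Pi$ is its projector, then

$$\mathbb E\,(|\phi\rangle\langle\phi|)^{\otimes2}=\Pi/\mathrm{Tr}\,\Pi. \tag{2}$$

By a theorem of Kostant (see [13]), a unit vector $\psi$ is a GCS if and only if $\Pi(\psi\otimes\psi)=\psi\otimes\psi$. In particular, $X$ defines a complex projective variety.

An *exact symmetry* is a unitary that maps $X$ onto itself. The exact symmetries form a compact group $\mathcal S$. We denote its identity component by $\mathcal G$, and the space of Hermitian generators of $\mathcal G$ by $\mathfrak s$. The group $\mathcal G$ contains $G$ and all phases.

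For qubits and fermions, the appendices show that $\mathfrak s=\mathbb R1\oplus\mathfrak h$. Every exact symmetry then normalizes $\mathfrak h$. Up to a phase and an element of $G$, it therefore implements a Dynkin diagram automorphism that fixes the highest weight. This gives the following descriptions.

- For $n$ qubits, $\mathcal S$ consists of products of one-qubit gates and a permutation.
- For Gaussian states of $n\ge5$ modes and fixed parity, $\mathcal S$ consists of the parity-preserving Gaussian unitaries.
- For Slater determinants, $\mathcal S$ is generated by orbital rotations and, at half filling, the particle–hole transformation.

## III. Statement of the problem

For a unitary $T$ on $\mathcal H$, we define

$$\epsilon(T)^2=\mathbb E\,\min_{\chi\in X}\|T\phi-\chi\|^2,\qquad \Delta(T)=\min_{U\in\mathcal S}\|T-U\|_2 .$$

Our goal is to bound $\Delta(T)$ by $\epsilon(T)$. It is convenient to work with the two-copy quantity

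$$\delta(T)^2=\mathbb E\,\|(1-\Pi)(T\phi\otimes T\phi)\|^2=\frac{\|[T\otimes T,\Pi]\|_F^2}{2\,\mathrm{Tr}\,\Pi}, \tag{3}$$

where $\|\cdot\|_F$ is the Frobenius norm and we used Eq. (2). It vanishes exactly on $\mathcal S$, and it satisfies

$$\delta(T^\dagger)=\delta(T),\qquad \delta(ST)\le\delta(S)+\delta(T). \tag{4}$$

For unit vectors with $\langle\chi|\psi\rangle\ge0$, we have $\|\psi\otimes\psi-\chi\otimes\chi\|\le\sqrt2\,\|\psi-\chi\|$. Together with Eq. (1), this gives

$$\delta(T)/\sqrt2\le\epsilon(T)\le\Delta(T). \tag{5}$$

**Main result.** *Every unitary $T$ on $\mathcal H$ satisfies*

$$\Delta(T)\le C\,\delta(T)\le\sqrt2\,C\,\epsilon(T) \tag{6}$$

*in each of the following cases.*

1. *$\mathcal H$ is a tensor product of any number of subsystems of dimension at most $d$, each carrying an irreducible representation of its own simple ideal of $\mathfrak h$. Here $C$ depends only on $d$.*
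2. *$\mathfrak h=\mathfrak{so}(2n)$ and $\mathcal H$ is the Fock space of $n$ fermionic modes with fixed parity. Here $C$ is an absolute constant.*
3. *$\mathfrak h=\mathfrak{su}(n)$ and $\mathcal H$ describes $k$ fermions in $n$ modes, with $0<\nu=k/n\le1/2$. Here $C=O(\nu^{-1/2})$.*

Fillings above $1/2$ follow by exchanging particles and holes.

All three cases are instances of one criterion. The linearization of $\delta$ is the seminorm

$$q(A)^2=\mathbb E\,\|(1-\Pi)(A\phi\otimes\phi+\phi\otimes A\phi)\|^2. \tag{7}$$

Equation (2) gives $q(A)^2-q(A^\dagger)^2=2\tau([A^\dagger,A])=0$. Hence $q(A)=0$ exactly when $A\otimes1+1\otimes A$ commutes with $\Pi$, that is, when $A$ is in the complex span of $\mathfrak s$. Let $\mathcal P$ be the orthogonal projection onto that span.

**Criterion.** *Let $\mathfrak h$ and $\mathcal H$ be as in Sec. II. Suppose that $0<\kappa\le1$ and $K\ge1$ satisfy the following two conditions.*

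*(H1) Every operator $A$ obeys $q(A)\ge\kappa\|A-\mathcal PA\|_2$.*

*(H2) There is a complex space of operators $\mathcal W\supseteq\mathfrak s$ such that*

$$\|A\|_4\le K\|A\|_2\quad (A\in\mathcal W),\qquad \big(\mathbb E\,|\langle\phi|A|\phi\rangle|^2\big)^{1/2}\le\frac\kappa8\|A\|_2\quad (A\perp\mathcal W).$$

*Then, for every unitary $T$,*

$$\delta(T)\le\frac{\kappa^3}{15000K^2}\quad\Longrightarrow\quad\Delta(T)\le\frac{2\,\delta(T)}{\kappa}. \tag{8}$$

Since $\Delta(T)\le2$ always, Eq. (8) implies Eq. (6) with $C=30000K^2/\kappa^3$. The appendices give $\kappa=2/3$ for qubits and $\kappa=1/3$ for fermions. Thus $\Delta\le3\delta$ for qubits and $\Delta\le6\delta$ for Gaussian states, whenever $\delta$ is below an absolute threshold. We have not optimized that threshold.

## IV. Unitary operations that nearly preserve GCSs

In Secs. IV A and IV B we assume (H1) and (H2), and we set

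$$\eta_0=\left(\frac{\kappa}{12K}\right)^2 .$$

For $A\in\mathfrak s$, the spectral theorem and (H2) give

$$\|e^{iA}-1\|_4\le K\|A\|_2,\qquad \|e^{iA}-1-iA\|_2\le\tfrac12K^2\|A\|_2^2. \tag{9}$$

### A. Operations close to the group

Let $S$ be a unitary with $\eta=\|S-1\|_2\le\eta_0$. We will find $A\in\mathfrak s$ such that

$$\|A\|_2\le\eta,\qquad \|S-e^{iA}\|_2\le\frac\eta2+\frac{\delta(S)}\kappa. \tag{10}$$

A Taylor expansion alone does not suffice, because $S$ may differ greatly from the identity on a small subspace. Condition (H2) controls this possibility.

Write $Y=S-1$ and $R=Y^\dagger Y=-(Y+Y^\dagger)$. Then $0\le R\le4$ and $\tau(R)=\eta^2$, so

$$\|R\|_2\le2\eta,\qquad \|R\|_{4/3}\le\sqrt2\,\eta^{3/2}.$$

Let $R'$ be the orthogonal projection of $R$ onto $\mathcal W$. Hölder's inequality gives

$$\|R'\|_2^2=\tau(R'^\dagger R)\le K\|R'\|_2\,\|R\|_{4/3}.$$

Since $\mathcal W\supseteq\mathfrak s$, it follows that

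$$\|\mathcal PR\|_2\le\|R'\|_2\le\sqrt2\,K\eta^{3/2}. \tag{11}$$

Now $\|Y\phi\otimes Y\phi\|=\langle\phi|R|\phi\rangle$. We apply Eq. (1) to $R'$ and (H2) to $R-R'$, and obtain

$$\big(\mathbb E\,\|Y\phi\otimes Y\phi\|^2\big)^{1/2}\le\sqrt2\,K\eta^{3/2}+\frac{\kappa\eta}4 .$$

Next, apply $1-\Pi$ to the identity

$$S\phi\otimes S\phi=\phi\otimes\phi+(Y\phi\otimes\phi+\phi\otimes Y\phi)+Y\phi\otimes Y\phi .$$

The first term on the right is annihilated. The triangle inequality and (H1) yield

$$\|Y-\mathcal PY\|_2\le\frac{q(Y)}\kappa\le\frac{\delta(S)}\kappa+\frac\eta4+\frac{\sqrt2\,K\eta^{3/2}}\kappa. \tag{12}$$

We choose $A=\mathcal P(Y-Y^\dagger)/(2i)$. Then $A\in\mathfrak s$, $\|A\|_2\le\eta$, and $\mathcal PY=iA-\mathcal PR/2$. Equations (9), (11), and (12) give

$$\|S-e^{iA}\|_2\le\frac{\delta(S)}\kappa+\eta\left[\frac14+\sqrt2\,K\sqrt\eta\left(\frac1\kappa+\frac12\right)+\frac{K^2\eta}2\right].$$

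Because $K\sqrt\eta\le\kappa/12$, the bracket is at most $1/4+\sqrt2/8+1/288<1/2$. This proves Eq. (10).

We need two consequences. Let $r(S)$ be the distance in $\|\cdot\|_2$ from a unitary $S$ to $\mathcal G$. Multiplying $S$ by an exact symmetry does not change $\delta(S)$, so we may move its nearest point to the identity. If $r(S)\le\eta_0$, Eq. (10) then gives $r(S)\le r(S)/2+\delta(S)/\kappa$. Therefore

$$r(S)\le\eta_0\quad\Longrightarrow\quad r(S)\le2\delta(S)/\kappa. \tag{13}$$

The same argument proves Eq. (13) with $\Delta$ in place of $r$.

The second consequence is that, for $g\in\mathcal G$,

$$\|g-1\|_2\le\eta_0\quad\Longrightarrow\quad g=e^{iA}\ \text{ for some }A\in\mathfrak s\text{ with }\|A\|_2\le2\|g-1\|_2. \tag{14}$$

Indeed, iterating Eq. (10) with $\delta=0$ writes $g$ as a convergent product $e^{iA_0}e^{iA_1}\cdots$ with $\|A_j\|_2\le2^{-j}\|g-1\|_2$. The distance from $1$ to $g$ in the bi-invariant Riemannian metric defined by $\|\cdot\|_2$ is thus at most $2\|g-1\|_2$. A shortest geodesic from the identity follows a one-parameter subgroup, which proves Eq. (14).

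### B. Continuity and averaging procedure

Let $T$ now satisfy the hypothesis of Eq. (8), and set $s=4\delta(T)/\kappa$. Then $26s\le\eta_0$.

By Eq. (4), $\delta(TgT^\dagger)\le2\delta(T)$ for every $g\in\mathcal G$. By Eq. (13), the continuous function $g\mapsto r(TgT^\dagger)$ takes no value in $(s,\eta_0]$. It vanishes at the identity and $\mathcal G$ is connected. Hence

$$r(TgT^\dagger)\le s\qquad\text{for all }g\in\mathcal G. \tag{15}$$

Neither the dimension nor the diameter of $\mathcal G$ enters this bound.

Let $\rho(g)\in\mathcal G$ be a point nearest to $TgT^\dagger$. Here and below we break ties lexicographically, so that all maps are Borel. Equation (15) implies

$$\sigma:=\sup_{g,h\in\mathcal G}\|\rho(gh)-\rho(g)\rho(h)\|_2\le3s .$$

We correct $\rho$ to a homomorphism by averaging, following Refs. [11,12].

Consider any Borel map $\rho:\mathcal G\to\mathcal G$ with $\sigma\le\eta_0$. Using the normalized Haar measure, define

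$$u_h(g)=\rho(h)^\dagger\rho(hg),\qquad \bar\rho(g)=\int u_h(g)\,dh .$$

Each $u_h(g)$ belongs to $\mathcal G$ and is within $\sigma$ of $\rho(g)$. By Eq. (14), it equals $\rho(g)e^{iA}$ for some $A\in\mathfrak s$ with $\|A\|_2\le2\sigma$. By Eq. (9), it therefore lies in the compact convex set

$$\big\{\rho(g)(1+iA+E):\ A\in\mathfrak s,\ \|A\|_2\le2\sigma,\ \|E\|_2\le2K^2\sigma^2\big\}.$$

So does $\bar\rho(g)$. Using Eq. (9) again, the point $\rho'(g)\in\mathcal G$ nearest to $\bar\rho(g)$ satisfies

$$\|\rho'(g)-\bar\rho(g)\|_2\le4K^2\sigma^2. \tag{16}$$

Equation (9) also gives $\|u_h(g)-\bar\rho(g)\|_4\le4K\sigma$. The identity $u_h(gg')=u_h(g)\,u_{hg}(g')$ and the invariance of the measure imply

$$\bar\rho(gg')-\bar\rho(g)\bar\rho(g')=\int\big[u_h(g)-\bar\rho(g)\big]\big[u_{hg}(g')-\bar\rho(g')\big]\,dh .$$

By Hölder's inequality, this operator has 2-norm at most $16K^2\sigma^2$. Each $\bar\rho(g)$ has operator norm at most one. Equation (16) then shows that $\rho'$ has multiplicative error

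$$\sigma'\le28K^2\sigma^2\le\sigma/2,$$

and that $\|\rho'(g)-\rho(g)\|_2\le2\sigma$.

Repeating this step gives a sequence that converges uniformly to a Borel homomorphism $\alpha:\mathcal G\to\mathcal G$. The total displacement is at most $12s$, so

$$\|\alpha(g)-TgT^\dagger\|_2\le13s\qquad\text{for all }g\in\mathcal G .$$

We now define

$$\bar T=\int\alpha(g)^\dagger\,T\,g\,dg .$$

Then $\|\bar T-T\|_2\le13s$ and $\alpha(g)\bar T=\bar Tg$ for all $g$. Thus $\bar T^\dagger\bar T$ commutes with $\mathcal G$. Schur's lemma gives $\bar T=cU$, with $U$ unitary and $1-13s\le c\le1$. Consequently,

$$\|T-U\|_2\le26s\le\eta_0. \tag{17}$$

It remains to check that $U$ is an exact symmetry. We have $U\mathcal GU^\dagger=\alpha(\mathcal G)\subseteq\mathcal G$. Equality holds because both groups are connected and have the same dimension. Hence $UX$ is a single $\mathcal G$-orbit. It also defines a complex projective variety, which is invariant under $G$ and therefore under the complexification of $G$. By the Borel fixed-point theorem, that variety contains a line fixed by the Borel subgroup. In an irreducible representation, the only such line is that of $|\mathrm{hw}\rangle$. Thus $UX=X$.

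Equation (17) now gives $\Delta(T)\le\eta_0$. The version of Eq. (13) for $\Delta$ improves this to $\Delta(T)\le2\delta(T)/\kappa$, which proves the criterion.

### C. Limits of the bound

For Hermitian $A$ and $t\to0^+$, we have

$$\delta(e^{itA})=t\,q(A)+o(t),\qquad \Delta(e^{itA})=t\,\|A-\mathcal PA\|_2+o(t). \tag{18}$$

Thus Eq. (6) forces $q(A)\ge\|A-\mathcal PA\|_2/C$, and a condition like (H1) is necessary. Three examples explain other features of the result.

*The conclusion cannot hold for every input.* On $n$ qubits, let $J=\sum_iZ_i$ and consider the one-axis twisting [14]

$$T=e^{itJ^2/n}.$$

For a product state $\phi$ with $m=\langle\phi|J|\phi\rangle$, the state $\chi=e^{it(2mJ-m^2)/n}\phi$ is again a product. The fourth central moment of a sum of $n$ independent signs is at most $3n^2$. Hence, for every product input,

$$\|T\phi-\chi\|\le\frac tn\,\|(J-m)^2\phi\|\le\sqrt3\,t. \tag{19}$$

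Take $n$ even and $t=n^{-1/2}$, with the two inputs $|+\rangle^{\otimes n/2}|0\rangle^{\otimes n/2}$ and $|+\rangle^{\otimes n/2}|1\rangle^{\otimes n/2}$. Their images under any exact symmetry agree on some $n/2$ qubits. On any $n/2$ qubits, however, the two corresponding states $\chi$ have overlap at most $|\cos2t|^{n/2}\to e^{-1}$. For large $n$, every exact symmetry therefore differs from $T$ by trace distance at least $0.4$ on one of these inputs, although the bound in Eq. (19) tends to zero.

*No constant serves all representations.* Restrict the same $T$ to the symmetric subspace, which is a spin $j=n/2$. Here $\mathfrak s=\mathbb R1\oplus\mathfrak{su}(2)$, since $\mathcal G$ acts by rotations on the sphere of GCSs. Equation (19) still holds. The operator $A=J^2/n$ has $\|A-\mathcal PA\|_2=\Theta(j)$ for $j\ge1$. Equations (5) and (18) then force $C=\Omega(j)$.

*Condition (H1) alone is insufficient.* For product states in $\mathbb C^d\otimes\mathbb C^{d+1}$, Appendix A gives (H1) with $\kappa=2/3$. Let $T$ swap the factors of the subspace $\mathbb C^d\otimes\mathbb C^d$ and act as the identity on its complement. Then $\epsilon(T)^2\le2/(d+1)$. Every exact symmetry $U$ is a product of local unitaries, so $|\tau(U^\dagger T)|\le2/(d+1)$. Hence $\Delta(T)\to\sqrt2$ as $d$ grows.

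We do not know whether the dependence on $d$ can be removed for product states of subsystems of equal dimension, or whether the dependence on $\nu$ can be removed for Slater determinants.

## V. Applications to testing and simulation of quantum circuits

Consider any system covered by the main result, and let $T$ be an unknown unitary on $\mathcal H$. We prepare two copies of a random GCS, apply $T$ to each, and measure $\{\Pi,1-\Pi\}$. The second outcome has probability $\delta(T)^2$, and Eqs. (5) and (6) give

$$\Delta(T)^2/C^2\le\delta(T)^2\le2\Delta(T)^2 .$$

An exact symmetry never produces that outcome. If $\Delta(T)\ge\eta$, it appears with probability at least $1-\beta$ within $\lceil C^2\eta^{-2}\ln(1/\beta)\rceil$ repetitions. The test uses no reference system, no inverse of $T$, and no controlled $T$.

For qubits, the measurement is a swap test on each pair of corresponding qubits. Independent random Pauli eigenstates suffice as inputs, since they also satisfy Eq. (2). This is the state test of Ref. [8] applied to $T\phi$. Our result shows that $O(\eta^{-2})$ such trials test whether $T$ is a product of one-qubit gates and an *unknown* permutation.

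Finally, consider a circuit $T=T_{\mathcal L}\cdots T_1$ on one of these systems, with gates that need not belong to the Lie group, as in Ref. [1]. Equations (4)–(6) give a single exact symmetry $U$ such that

$$\big(\mathbb E\,\|T\phi-U\phi\|^2\big)^{1/2}\le\sqrt2\,C\sum_{l=1}^{\mathcal L}\epsilon(T_l).$$

The same bound holds for any ensemble of inputs whose average is maximally mixed. For qubits and Gaussian states, a circuit with a small value of $\sum_l\epsilon(T_l)$ therefore acts on typical inputs like a Lie-algebraic circuit of Ref. [2], up to a diagram automorphism. This asserts the existence of $U$ and does not give an algorithm to find it. As the twisting example shows, it also leaves room for different behavior on a specified input.

## Appendix A: Subsystems of bounded dimension

Define positive semidefinite maps $\mathcal B$ and $\mathcal E$ on the space of operators, with inner product $\tau(A^\dagger A')$, by

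$$\langle A,\mathcal BA\rangle=\mathbb E\,|\langle\phi|A|\phi\rangle|^2,\qquad \langle A,\mathcal EA\rangle=\mathbb E\,\|\Pi(A\phi\otimes\phi)\|^2 .$$

Both maps fix the identity and preserve the traceless operators. The range of $\Pi$ is symmetric under exchange of the copies, so expanding Eq. (7) gives

$$q(A)^2=2\,\langle A,(1+\mathcal B-2\mathcal E)A\rangle. \tag{A1}$$

In particular, $\mathcal E\le(1+\mathcal B)/2$.

The norm of $\mathcal B$ on traceless operators is less than one. Indeed, equality in Eq. (1) makes every GCS an eigenvector of $A$. Since $X$ is connected and spans $\mathcal H$, such an $A$ is a multiple of the identity.

There are finitely many irreducible representations of simple Lie algebras with dimension between $2$ and $d$. Hence there are $b<1$ and $\kappa_1>0$, depending only on $d$, such that each subsystem has $\mathcal B_i\le b$ on traceless operators and satisfies (H1) with $\kappa_1$.

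For the whole system, $\Pi$, $\mathcal B$, and $\mathcal E$ are tensor products. Decompose the space of operators into orthogonal sectors labeled by sets $I$ of subsystems. Sector $I$ is spanned by products that are traceless on each member of $I$ and equal to the identity elsewhere. Both maps preserve each sector.

The empty sector belongs to the span of $\mathfrak s$. On a sector with $|I|=1$, $q$ is the form of that subsystem. For $|I|\ge2$, write $\mathcal B_{I'}=\prod_{i\in I'}\mathcal B_i$. Tensoring the inequalities $0\le\mathcal E_i\le(1+\mathcal B_i)/2$ gives, on sector $I$,

$$
\begin{aligned}
1+\mathcal B-2\mathcal E&\ge1+\mathcal B_I-2^{1-|I|}\sum_{I'\subseteq I}\mathcal B_{I'}\\
&=2^{-|I|}\sum_{I'\subseteq I}(1-\mathcal B_{I'})(1-\mathcal B_{I\setminus I'})\ \ge\ \frac{(1-b)^2}2 .
\end{aligned}
$$

The last step uses that at least half of the subsets $I'$ are nonempty and proper. By Eq. (A1), condition (H1) holds with $\kappa=\min\{\kappa_1,1-b\}$.

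For ordinary product states, $q$ vanishes on all one-subsystem operators. Moreover, $\mathcal B_i=1/(d_i+1)$ on traceless operators, where $d_i$ is the dimension of subsystem $i$. We can then take $\kappa=2/3$, and $\mathfrak s=\mathbb R1\oplus\mathfrak h$.

For (H2), choose $w\ge1$ with $b^{(w+1)/2}\le\kappa/8$, and let $\mathcal W$ be the sum of the sectors with $|I|\le w$. The second inequality in (H2) follows at once. The first is a form of hypercontractivity, known for qubits from Ref. [15].

To obtain it here, expand $A=\sum_xa_xP_x$ in products of clock and shift operators, indexed by $x\in\prod_i\mathbb Z_{d_i}^2$. Let $f$ be the function on this group with Fourier coefficients $|a_x|$. Then $\|f\|_2=\|A\|_2$, and

$$\|A\|_4^4\le\sum_{x_1+x_3=x_2+x_4}|a_{x_1}a_{x_2}a_{x_3}a_{x_4}|=\|f\|_4^4 .$$

A function of degree at most $w$ on a product of uniform spaces, each of size at most $d^2$, satisfies $\|f\|_4\le(3d)^{w/2}\|f\|_2$ [16, Thm. 10.21]. We may thus take $K=(3d)^{w/2}$. For qubits, $w=4$ and $K=36$ suffice. This proves case 1.

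## Appendix B: Fermionic systems

For Gaussian states we take even parity and $n\ge4$. For Slater determinants we take $2\le k\le n/2$. Odd parity is equivalent to even parity. In the omitted small cases every state is a GCS, and there is nothing to prove.

Under conjugation by $G$, the space of operators splits into pairwise inequivalent irreducible spaces $W_r$. For Gaussian states, $W_r$ is spanned by products of $2r$ distinct Majorana operators, with $0\le r\le n/2$. For Slater determinants, $W_r$ has highest weight $(1^r,0^{n-2r},(-1)^r)$, with $0\le r\le k$. In both cases $W_0\oplus W_1$ is the complex span of $\mathbb R1\oplus\mathfrak h$. By Schur's lemma, every invariant Hermitian form is scalar on each $W_r$ and has no cross terms.

Write $\xi=A\phi=\sum_j\xi_j$. Here $\xi_j$ has $2j$ quasiparticles above $\phi$ in the Gaussian case, and $j$ particle–hole pairs in the Slater case. For $A\in W_r$ with $\|A\|_2=1$, the numbers $p_{r,j}=\mathbb E\,\|\xi_j\|^2$ do not depend on $A$.

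We first bound $\|\Pi(\xi\otimes\phi)\|$ by regarding the two copies as a system of $2n$ modes. In the Gaussian case, rotate each mode into its copy by a common angle $\theta$. This rotation commutes with $g\otimes g$ and fixes the vacuum, so it fixes the range of $\Pi$ (cf. [17]). Its average over $\theta$ is therefore a projector that dominates $\Pi$. Its expectation in $\xi\otimes\phi$ is $\sum_j\cos^{2j}\theta\,\|\xi_j\|^2$.

In the Slater case, we instead mix the copies with $u\in SU(2)$. This fixes $\phi\otimes\phi$, in which each orbital is empty or doubly occupied. The coefficient of $\|\xi_j\|^2$ is now $|u_{11}|^{2j}$, whose average is $1/(j+1)$. In both cases,

$$\|\Pi(\xi\otimes\phi)\|^2\le\|\xi_0\|^2+\frac12\|\xi_1\|^2+\frac38\sum_{j\ge2}\|\xi_j\|^2 .$$

Equation (A1), which holds for any system, then gives for a unit $A\in W_r$

$$q(A)^2\ge\tfrac12\,(1-p_{r,0}-p_{r,1}). \tag{B1}$$

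**Gaussian states.** To compute $p_{r,j}$, we may fix $\phi$ to be the vacuum and average $A$ over an orthonormal basis of $W_r$. The Majorana products form such a basis, with each element counted twice, up to a phase, when $2r=n$. Thus $p_{r,j}$ is the probability that a random $2r$-subset of the $2n$ Majorana operators splits exactly $2j$ of the $n$ pairs. Counting gives

$$p_{r,0}=\binom nr\Big/\binom{2n}{2r},\qquad p_{r,1}=2r(n-r)\,p_{r,0}.$$

The first formula is familiar from matchgate shadows [18]. Since $p_{r+1,0}/p_{r,0}=(2r+1)/(2n-2r-1)$, we have for $2\le r\le n/2$

$$p_{r,0}\le\frac3{(2n-1)(2n-3)},\qquad p_{r,0}+p_{r,1}\le\frac{3(1+n^2/2)}{(2n-1)(2n-3)}\le\frac{27}{35}.$$

By Eq. (B1), $q(A)^2\ge4/35>1/9$ on these spaces. Hence $\mathfrak s=\mathbb R1\oplus\mathfrak h$, and (H1) holds with $\kappa=1/3$.

For $n\ge22$, take $\mathcal W=W_0\oplus W_1$. Then $p_{r,0}\le24^{-2}$ for $r\ge2$, which is the second inequality in (H2). A Hermitian element of $\mathcal W$ is conjugate to $a_0+\sum_ia_iZ_i$. The signs $Z_i$ are four-wise independent under $\tau$, so its fourth moment is at most three times its squared second moment. Splitting a general element into Hermitian and anti-Hermitian parts shows that $K=2$ suffices.

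For $n<22$, take $\mathcal W$ to be all operators and $K=D^{1/4}\le32$. This proves case 2.

**Slater determinants.** Low [19] showed that the channel $A\mapsto D\,\mathbb E\,[\langle\phi|A|\phi\rangle\,|\phi\rangle\langle\phi|]$ has eigenvalue $\binom{n+1}r^{-1}$ on $W_r$. This channel is $\mathcal B$, so $p_{r,0}=\binom{n+1}r^{-1}$. For Hermitian $A$,

$$\|\xi_1\|^2=\frac12\sum_{a,b}\big|\langle\phi|[c_a^\dagger c_b,A]|\phi\rangle\big|^2 .$$

To verify this, note that the sum does not depend on the orbital basis. In a basis adapted to $\phi$, only terms with one occupied and one empty orbital contribute.

The commutators belong to $W_r$. The sum of their squared 2-norms is $\|A\|_2^2$ times the Casimir eigenvalue $2r(n+1-r)$. Therefore, for $2\le r\le n/2$,

$$p_{r,0}+p_{r,1}=\frac{1+r(n+1-r)}{\binom{n+1}r}\le\frac7{10}.$$

For $r=2$, the fraction equals $2(2n-1)/[n(n+1)]$ with $n\ge4$. For $r\ge3$, it is at most $[1+(n+1)^2/4]/\binom{n+1}3$ with $n\ge6$. Equation (B1) again gives $\mathfrak s=\mathbb R1\oplus\mathfrak h$ and (H1) with $\kappa=1/3$.

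For $n\ge34$, take $\mathcal W=W_0\oplus W_1$, since then $p_{r,0}\le24^{-2}$ for $r\ge2$. A traceless Hermitian element of $\mathcal W$ is conjugate to $A=\sum_ia_ic_i^\dagger c_i$ with $\sum_ia_i=0$. Under $\tau$, this is the sum of $k$ of the numbers $a_i$, sampled without replacement. With $v=\sum_ia_i^2$,

$$\|A\|_2^2=\nu(1-\nu)\frac n{n-1}\,v\ge\frac{\nu v}2,\qquad \|A\|_4^4\le(\nu+3\nu^2)\,v^2 .$$

The second bound uses Hoeffding's theorem that sampling with replacement can only increase the mean of a convex function of the sum [20, Thm. 4]. Thus $\|A\|_4\le(10/\nu)^{1/4}\|A\|_2$. Allowing scalar and anti-Hermitian parts gives $K=2(10/\nu)^{1/4}$.

For $n<34$, we take all operators as before. In either range $K^2=O(\nu^{-1/2})$, which proves case 3.
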